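# A Truth-Table Proof of Soundness for the Continuous Relaxation of Satisfiability Modulo Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous local search treats satisfiability as a minimization problem. For linear real arithmetic, it rests on the soundness theorem of Cen, Ebler and Fong: a finite conjunction of positively weighted constraints is satisfiable exactly when the minimum of its relaxed Walsh-Fourier objective is minus the total weight. Existing proofs first identify the objective at Boolean points and then use a second argument to reach fractional points. In this work, we remove the second argument. Expanding the definition writes the objective plus the total weight as a sum of nonnegative products, one for each falsifying row of a truth table. Both directions follow by inspecting the factors, and no earlier theorem is invoked. When all atoms are inequalities, the same identity gives a rounding bound for the smoothed objective. We also show that the accompanying optimality theorem fails for non-strict optima, and we prove a corrected statement.

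## Introduction

Satisfiability modulo theories (SMT) over linear real arithmetic (LRA) asks whether a set of constraints, built from propositional variables and linear relations, has a common solution. The solver FourierSMT [1] replaces each constraint by its extended Walsh-Fourier expansion (xWFE) and lets the propositional variables range over $[-1,1]$. Its main theorem, Soundness [1, Thm. 1], states that the minimum of the relaxed objective decides satisfiability.

Three arguments are available for results of this kind. FourierSAT [2, Thm. 2] combines a range lemma for multilinear polynomials with a lemma on partial assignments. The proof in [1] imports that range lemma on each polyhedral region, and then asserts without argument that some minimizer is Boolean. A shorter route identifies the objective with an expectation under randomized rounding and extracts a good sample [2, Thm. 3; 3, Thm. 4; 4, Thm. 3.6]. Another short route, going back to Rosenberg [5], moves the coordinates to endpoints one at a time. It appears in recent work as the method of conditional expectations [6]. All three start from the fact that the expansion reproduces the truth table, and then add an argument linking fractional points to Boolean ones.

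In this work, we observe that the computation behind this starting fact already proves the theorem when it is carried out at a fractional point. This removes the range lemma, the polyhedral regions, the random sample and the induction over coordinates. The solution it produces is the sign rounding that FourierSMT uses.

The ingredients are classical. The identity is Lagrange interpolation on the cube [7, Sec. 1.2], and sums of such products are standard certificates of nonnegativity [8]. A disjunctive clause has one falsifying row, and its product is the familiar penalty of continuous SAT solvers [9, 10]; see also [6, Prop. 3.1]. For Boolean formulas, sign rounding at an exact optimum is recorded in [11, Prop. 6], following [2]. Rounding tolerances for OR, XOR and not-all-equal constraints are given in [11, Prop. 19]. Our contribution is to apply the clause argument to every falsifying row, directly from the definition of the xWFE.

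## Results

### Satisfiability Modulo Theories

We encode True by $-1$ and False by $+1$. An SMT(LRA) formula is a finite conjunction $F=\bigwedge_{c\in C}c$ over propositional variables $x\in\{\pm1\}^n$ and real variables $y\in\mathbb R^m$. Its atoms are linear equalities or inequalities in $y$, with truth values $\delta(y)\in\{\pm1\}^k$.

A constraint $c$ reads $N_c$ inputs, each a propositional variable or an atom, and combines them by a truth table $t_c:\{\pm1\}^{N_c}\to\{\pm1\}$. Its set of falsifying rows is

$$B_c=\{z\in\{\pm1\}^{N_c}: t_c(z)=+1\}.$$

For $(a,b)\in[-1,1]^n\times\mathbb R^m$, let $u_c(a,b)\in[-1,1]^{N_c}$ list the entries of $(a,\delta(b))$ that $c$ reads. Thus an assignment $(x,y)$ violates $c$ exactly when $u_c(x,y)\in B_c$.

### Walsh-Fourier Expansions

Write $N=N_c$ and $[N]=\{1,\dots,N\}$, and define

$$\hat f_c(U)=2^{-N}\sum_{z\in\{\pm1\}^N}t_c(z)\prod_{i\in U}z_i,\qquad P_c(u)=\sum_{U\subseteq[N]}\hat f_c(U)\prod_{i\in U}u_i. \tag{1}$$

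The xWFE of [1, Cor. 1] is $f_c(a,b)=P_c(u_c(a,b))$. There, $U$ is written as a pair consisting of a set of variables and a set of atoms. The relaxed objective and the total weight are

$$\mathcal F_w(a,b)=\sum_{c\in C}w_c\,f_c(a,b),\qquad W=\sum_{c\in C}w_c. \tag{2}$$

**Theorem 1 (Soundness).** *Let $w_c>0$ for every $c\in C$. Then $F$ is satisfiable if and only if*

$$\min_{a\in[-1,1]^n,\ b\in\mathbb R^m}\mathcal F_w(a,b)=-W.$$

*Moreover, if $\mathcal F_w(a,b)=-W$ at a point of this domain, then $(\operatorname{sgn}a,b)$ satisfies $F$. Signs are taken coordinatewise, with $\operatorname{sgn}0=+1$.*

The whole proof is in Supplementary Note 1. It covers arbitrary constraints and all atom types, including equalities and strict inequalities.

### Rounding and Sampling

To obtain gradients in $b$, FourierSMT replaces $\delta_i(b)$ by its Gaussian average

$$d_i(b)=\mathbb E_{y\sim\mathcal N(b,\sigma^2I)}[\delta_i(y)],\qquad \sigma>0.$$

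Let $v_c(a,b)$ list the entries of $(a,d(b))$ that $c$ reads. The smoothed objective is

$$\mathcal M_\sigma(a,b)=\sum_{c\in C}w_c\,P_c(v_c(a,b)), \tag{3}$$

the weighted sum of the right-hand sides of [1, Eq. (8)].

**Corollary 1 (Rounding).** *Suppose that the weights are positive and that every atom is an inequality with nonzero linear part. Then, for all $\sigma>0$ and $(a,b)\in[-1,1]^n\times\mathbb R^m$,*

$$\mathcal M_\sigma(a,b)+W\ \ge\sum_{c\text{ violated by }(\operatorname{sgn}a,\,b)}2^{1-N_c}\,w_c. \tag{4}$$

The proof is in Supplementary Note 2. In particular, if the left-hand side is below $\min_c 2^{1-N_c}w_c$, then the rounded point is a solution.

### Interior Optima

The other theorem in the main text of [1], Optimality [1, Thm. 2], states that $\mathcal F_w$ has no local optimum in $(-1,1)^n\times\mathbb R^m$, so that projected gradient descent reaches the boundary. For non-strict optima this is false, and so is the conclusion about gradient descent.

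Take the single constraint $x_1\vee(y\le0)$ with weight one. Its objective equals $-1$ whenever $b<0$. Hence $(a,b)=(0,-1)$ is an interior global minimum, and gradient descent started near it does not move. The corrected statement is the SMT form of [2, Lem. 3].

**Theorem 2 (Optimality, corrected).** *If $(a,b)\in(-1,1)^n\times\mathbb R^m$ is a local minimum or maximum of $\mathcal F_w$, then $\mathcal F_w(\cdot,b)$ is constant. In particular, for $n\ge1$ this open domain contains no strict local optimum.*

The proof is in Supplementary Note 3. Theorem 1 does not depend on it.

## Discussion

We proved soundness from one identity and the signs of its factors. The table lists what each route needs, starting from the definition in Eq. (1).

| Route | Boolean points | Fractional points |
|---|---|---|
| Partial assignments [2] | Walsh-Fourier theorem | Range lemma and a lemma on restrictions |
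| Averaging [2–4] | Walsh-Fourier theorem | Expectation identity and choice of a sample |
| Coordinate moves [5, 6] | Walsh-Fourier theorem | Endpoint comparison and induction |
| This work | Lemma 1 | Lemma 1 again |

Lemma 1 is the same computation that shows that the Walsh-Fourier expansion reproduces the truth table. It therefore adds nothing to what the other routes already use.

The saving is one step in an argument that was already elementary. The averaging proof is the closest relative, since our products are its rounding probabilities. That proof establishes this interpretation and then finds a good sample, whereas ours only needs one explicit product to be positive.

Linearity of the atoms plays no role in the proof of Theorem 1, so the theorem also holds for nonlinear arithmetic.

## Supplementary Note 1: Soundness

This note proves Theorem 1 from Eqs. (1) and (2).

**Lemma 1 (Falsifying rows).** *For every constraint $c$ and every $u\in\mathbb R^{N_c}$,*

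$$1+P_c(u)=2\sum_{z\in B_c}\prod_{i}\frac{1+z_iu_i}{2}.$$

*Proof of Lemma 1.* Let $z$ range over $\{\pm1\}^N$, where $N=N_c$. By Eq. (1) and the distributive law,

$$P_c(u)=2^{-N}\sum_z t_c(z)\sum_{U\subseteq[N]}\prod_{i\in U}z_iu_i=\sum_z t_c(z)\prod_i\frac{1+z_iu_i}{2}, \tag{5}$$

$$1=\prod_i\Big(\frac{1+u_i}{2}+\frac{1-u_i}{2}\Big)=\sum_z\prod_i\frac{1+z_iu_i}{2}.$$

Add the two lines. The coefficient $1+t_c(z)$ is $2$ on $B_c$ and $0$ elsewhere. ∎

*Proof of Theorem 1.* By Lemma 1,

$$\mathcal F_w(a,b)+W=2\sum_{c\in C}w_c\sum_{z\in B_c}\prod_i\frac{1+z_i\,u_c(a,b)_i}{2}. \tag{6}$$

Every factor is nonnegative, so $\mathcal F_w\ge-W$ throughout the domain.

- "$\Rightarrow$": Let $(x,y)$ satisfy $F$. For each $c$, the row $u_c(x,y)$ lies outside $B_c$, so every $z\in B_c$ has the opposite sign in some coordinate. Every product in Eq. (6) therefore has a zero factor, and the bound $-W$ is attained at $(x,y)$.

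- "$\Leftarrow$": Let $\mathcal F_w(a,b)=-W$. If $(\operatorname{sgn}a,b)$ violated some $c$, then the row $z=u_c(\operatorname{sgn}a,b)$ would lie in $B_c$. Its factors are $(1+|u_c(a,b)_i|)/2\ge\frac12$, which would make Eq. (6) positive. Hence $(\operatorname{sgn}a,b)$ satisfies $F$. ∎

**Remark (Expectation form).** In [1, Eq. (6)], the objective is also written as an expectation over independent $x_i\in\{\pm1\}$ with means $a_i$. The proof above does not use this form, but the agreement is visible in Eq. (5) at $u=u_c(a,b)$. The atom factors keep exactly the rows that agree with $\delta(b)$. The remaining factors $(1+x_ia_i)/2$ are the rounding probabilities. Thus Theorem 1 holds under either definition. This also shows that $\mathcal F_w$ does not depend on the values of $t_c$ on rows that no assignment realizes.

## Supplementary Note 2: Rounding

This note applies the same argument to the smoothed objective.

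*Proof of Corollary 1.* The set $\{y:\delta_i(y)=\delta_i(b)\}$ is an open or closed half-space containing $b$. By symmetry, it has probability at least $\frac12$ under $\mathcal N(b,\sigma^2I)$. Hence $\delta_i(b)\,d_i(b)\ge0$.

Since $v_c(a,b)\in[-1,1]^{N_c}$, Lemma 1 writes $1+P_c(v_c(a,b))$ as a sum of nonnegative terms. If $(\operatorname{sgn}a,b)$ violates $c$, then $z=u_c(\operatorname{sgn}a,b)$ lies in $B_c$, and $z_i\,v_c(a,b)_i\ge0$ for every $i$. This row alone contributes at least $2\cdot2^{-N_c}$. Multiplying by $w_c$ and summing over $c$ gives Eq. (4). ∎

Equality holds in Eq. (4) for the clause $x_1\vee\dots\vee x_N$ at $a=0$. Equality atoms must be excluded: the constraint $\neg(y=0)$ is violated at $b=0$, although its smoothed value is $-1$.

**Remark (Correlated atoms).** The corollary concerns Eq. (3) as defined. In [1, Thm. 4], this expression is identified with the Gaussian expectation of the unsmoothed objective, which can fail when atoms are correlated. For the single constraint $(y\le0)\wedge(y>0)$ at $b=0$, the expectation is $1$, whereas $P_c(0,0)=\frac12$. We do not use that identification.

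## Supplementary Note 3: Optimality

This note proves Theorem 2. It uses the standard observation that the mean of a nonnegative function bounds all of its Fourier coefficients.

*Proof of Theorem 2.* We treat a local minimum; for a maximum, negate the objective. Choose $\varepsilon>0$ so small that

$$p(z)=\mathcal F_w(a+\varepsilon z,b)-\mathcal F_w(a,b)\ge0\qquad\text{for all }z\in\{\pm1\}^n.$$

As a polynomial in $z$, the function $p=\sum_{S\subseteq[n]}p_S\prod_{i\in S}z_i$ is multilinear, and $p_\emptyset=p(0)=0$. The product of two distinct monomials sums to zero over $\{\pm1\}^n$, as one sees by flipping a coordinate that occurs in only one of them. Therefore, for every $S$,

$$|p_S|=\Big|2^{-n}\sum_{z\in\{\pm1\}^n}p(z)\prod_{i\in S}z_i\Big|\le2^{-n}\sum_{z\in\{\pm1\}^n}p(z)=p_\emptyset=0.$$

Thus $p$ is the zero polynomial, and $\mathcal F_w(\cdot,b)$ is constant. ∎
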